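# Uniform Convergence Rates of Damped Kernel Estimators for Scalar Diffusions: A Short Proof via the Scale Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanaya (2015) states uniform convergence rates for damped Nadaraya–Watson estimators of the drift and diffusion functions of a stationary, polynomially mixing diffusion on $\mathbb R$, observed at high frequency over a long span. We give a short proof based on one exponential inequality, in which the scale function measures dependence. It needs no modulus of continuity, covering numbers or blocking. The rate for the numerator of the drift estimator and both assertions of the diffusion theorem are obtained under weaker conditions than the original ones. The remaining assertion, the rate for the drift ratio, is false as stated. We give a counterexample and, when the damped invariant density has a bounded second derivative, a deterministic condition that is necessary and sufficient for that rate.

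*Keywords:* Diffusion process; uniform convergence; kernel estimation; Dirichlet form.
*JEL codes:* C14; C22; C58.

## 1 Introduction

Consider a stationary solution, with invariant density $\pi$, of

$$dX_s=\mu(X_s)\,ds+\sigma(X_s)\,dW_s,\tag{1}$$

observed at times $\Delta,2\Delta,\dots,n\Delta=T$. Take a kernel $K$, a bandwidth $h$ and a rapidly decreasing *damping function* $B>0$, and put $K_h(z):=K(z/h)/h$. Kanaya (2015), cited below as [K], introduced the estimators $\hat\mu:=\hat\Psi_\mu/\hat\Pi$ and $\hat\sigma^2:=\hat\Psi_{\sigma^2}/\hat\Pi$, where

$$\begin{aligned}
\hat\Psi_\mu(x)&:=\frac1T\sum_{j=1}^{n-1}K_h(X_{j\Delta}-x)B(X_{j\Delta})\,[X_{(j+1)\Delta}-X_{j\Delta}],\\
\hat\Psi_{\sigma^2}(x)&:=\frac1T\sum_{j=1}^{n-1}K_h(X_{j\Delta}-x)B(X_{j\Delta})\,[X_{(j+1)\Delta}-X_{j\Delta}]^2,\\
\hat\Pi(x)&:=\frac1n\sum_{j=1}^{n}K_h(X_{j\Delta}-x)B(X_{j\Delta}).
\end{aligned}\tag{2}$$

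The main results of [K] are its Theorems 4 (drift) and 5 (diffusion). Each has two assertions: a rate for a numerator, uniform over $\mathbb R$, and a rate for the ratio, uniform over a growing interval. The process need not have moments or a spectral gap, and $\sigma$ need not be bounded away from zero. In the drift theorem the kernel may be discontinuous, with unbounded support.

We prove three of these four assertions under hypotheses implied by those of [K]. The fourth, the rate for the drift ratio in [K, (30)], overlooks a bias term and is false (Proposition 1). Assuming that $(B\pi)''$ is bounded, we identify this term and determine exactly when the stated rate holds.

The argument in [K] combines a modulus of continuity over an infinite horizon, covering numbers, a martingale inequality and an inequality for mixing arrays. The diffusion estimator is handled by a separate five-term expansion. We use none of its lemmas, and two of its steps could not be reused in any case. The global Brownian modulus [K, (15)] fails, because increments over disjoint intervals of equal length are i.i.d. Gaussian and hence unbounded. Also, [K, (58)] uses one net for all probability measures, whereas the covering bound supplies a net for each measure. Our references are to the November 2015 version, which we have not compared with the journal text (Kanaya, 2017).

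Our proof has three steps. First, mixing bounds the scale function by a power of the tail probability. Second, the scale function gives a Bernstein inequality for the sampled process. This inequality has no mixing remainder, so a union bound over polynomially many intervals costs only a logarithm. Third, a kernel of bounded variation is a superposition of indicators of short intervals. Both estimators then follow from the same theorem.

These steps have antecedents. Bounding a Feynman–Kac operator by a Dirichlet form is the method of Wu (2000); see also Lezaud (1998) and Cattiaux and Guillin (2008). The closest work to our Theorem 1 is Gao, Guillin and Wu (2014), who derive Bernstein inequalities in this way for time integrals. Our Lemma 2 is a measure–capacity inequality in the tradition of Muckenhoupt (1972) and Barthe, Cattiaux and Roberto (2005). The reduction of kernel sums to short intervals follows Stute (1982). Our contribution is to combine these ideas in a form valid at every sampling interval without a spectral gap.

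In related statistical work, Galtchouk and Pergamenshchikov (2013) prove concentration for discretely observed diffusions that are geometrically ergodic and uniformly elliptic. Aeckerle-Willems and Strauch (2018) treat a continuous record by generic chaining. Bu, Kim and Wang (2023) obtain uniform rates for regressions on recurrent diffusions. We know of no proof other than that of [K] under the present hypotheses.

Section 2 lists the conditions. Section 3 gives two lemmas on the process, Section 4 the general convergence results, and Section 5 the rates of the estimators. All proofs are in the Appendix.

We write $\langle x\rangle:=(1+x^2)^{1/2}$, $\pi(f):=\int f\pi$, $\pi_n(f):=n^{-1}\sum_{j=1}^nf(X_{j\Delta})$ and $E_j:=E[\,\cdot\mid\mathfrak F_{j\Delta}]$, and we identify sets with their indicators in $\pi(\cdot)$ and $\pi_n(\cdot)$. The symbol $\lesssim$ denotes an inequality up to a constant, for large $n$. Constants and $O_p$ terms are uniform in the point $x$, interval $I$ or function $k$ under discussion. Intervals may be open, closed, half-open or single points.

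## 2 Framework

The state space is $\mathbb R$, and $\{\mathfrak F_s\}$ is the underlying filtration. We use the conditions of [K], except that (B1) is slightly weaker here.

**A1.** The functions $\mu$ and $\sigma>0$ are twice continuously differentiable, and the solution of (1) is recurrent.

**A2.** The speed density $\sigma^{-2}(x)\exp\{2\int_0^x\mu/\sigma^2\}$ is integrable, and $\pi$ is its normalization. The process is strictly stationary, with strong mixing coefficients $\alpha(s)\le As^{-\beta}$ for some $A,\beta>0$.

**A3.** For some $p\ge0$, $|\mu(x)|\lesssim\langle x\rangle^{p+1}$ and $\sigma^2(x)\lesssim\langle x\rangle^{p+2}$. Moreover, $\max_{s\le T}|X_s|=O_{a.s.}(\xi_T)$, where $\xi_T^p\sqrt{\Delta\log(1/\Delta)}=O(1)$.

**B1.** The function $B>0$ is twice differentiable, and $\langle x\rangle^qB(x)$ is bounded for every $q$.

**B2.** The kernel $K$ has bounded variation, $\int K=1$, $\int zK(z)\,dz=0$ and $\int z^2|K(z)|\,dz<\infty$.

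**Asymptotic Scheme:** As $n\to\infty$, we let $\Delta,h\to0$ and $T\to\infty$. We may therefore take $\Delta,h\le1$ and $T\ge2$.

**Standard Tools:** Besides Itô's formula and the Burkholder–Davis–Gundy (BDG) inequality, we use two classical facts.

The first is the reversibility of scalar diffusions (Fukushima, 2010; Chen and Fukushima, 2012). Under (A1)–(A2), the transition semigroup $P_s=e^{s\mathcal L}$ is self-adjoint on $L^2(\pi)$. The domain $\mathcal D$ of $(-\mathcal L)^{1/2}$ consists of the locally absolutely continuous $u\in L^2(\pi)$ for which

$$\mathcal E(u):=\tfrac12\int\sigma^2(u')^2\pi<\infty,$$

and $\|(-\mathcal L)^{1/2}u\|^2=\mathcal E(u)$. Since $1-e^{-z}\le z$ and $(1+z)e^{-z}\le1$ for $z\ge0$, the spectral theorem gives

$$E[(u(X_s)-u(X_0))^2]\le2s\,\mathcal E(u)\qquad\text{for }u\in\mathcal D,\tag{3}$$

$$\pi(u^2)+s\,\mathcal E(u)\le\pi(v^2)\qquad\text{for }v\in L^2(\pi),\ u=P_{s/2}v.\tag{4}$$

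The second is the inequality of Freedman (1975). If $D_j$ are martingale differences with $|D_j|\le b$, and $V$ is the sum of their conditional variances, then for $s,v>0$,

$$\Pr\Big[\big|\textstyle\sum_jD_j\big|\ge s,\ V\le v\Big]\le2\exp\{-s^2/(2v+2bs)\}.$$

## 3 Increments and Scale of Diffusion Processes

The first lemma controls discretization. The increments may have no moments, but with high probability they agree with variables that do. Write $O^*(\rho)$ for a quantity bounded by $C\rho\langle X_{j\Delta}\rangle^C$, where $C$ is nonrandom and independent of $j$ and $n$. By (B1), $B(X_{j\Delta})\,O^*(\rho)=O(\rho)$.

**Lemma 1.** *Assume (A1) and (A3), and let $\mu'$ have polynomial growth. There are $\mathfrak F_{(j+1)\Delta}$-measurable variables $Z_j$ such that, with probability tending to one, $Z_j=X_{(j+1)\Delta}-X_{j\Delta}$ for all $1\le j<n$. They satisfy*

$$E_j|Z_j|^q=O^*(\Delta^{q/2})\ \text{ for every }q\ge1,\qquad E_jZ_j=\Delta\mu(X_{j\Delta})+O^*(\Delta^{3/2}).$$

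*If $\sigma'$ and $\sigma''$ also have polynomial growth, then $E_jZ_j^2=\Delta\sigma^2(X_{j\Delta})+O^*(\Delta^2)$.*

The second lemma expresses mixing through the scale function, whose derivative is proportional to $1/(\sigma^2\pi)$. Let $F$ be the distribution function of $\pi$, and define

$$r(y):=1+\Big|\int_0^y\frac{dz}{\sigma^2(z)\pi(z)}\Big|,\qquad m(y):=\min\{F(y),1-F(y)\}.$$

**Lemma 2.** *Under (A1)–(A2), uniformly in $y\in\mathbb R$ and $s>0$,*

$$r(y)\lesssim m(y)^{-1-1/\beta},\qquad\pi\big(r\,\mathbf 1_{\{m\ge s\}}\big)\lesssim s^{-1/\beta}.$$

## 4 General Convergence Results

Let $\chi:=\mathbf 1_{[0,1]}/\pi([0,1])$. We center $\pi_n(f)$ at $\pi(f)\pi_n(\chi)$ rather than at $\pi(f)$. This removes the need for a spectral gap.

**Theorem 1.** *Assume (A1)–(A2). There is a constant $C$, depending only on $\mu$ and $\sigma$, such that for all measurable $f$ with $|f|\le1$ and all $t>0$,*

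$$\Pr\Big[|\pi_n(f)-\pi(f)\pi_n(\chi)|>C\big(\sqrt{\pi(|f|)\,\omega}+\omega\big)\Big]\le2e^{-t},\qquad\omega:=\frac{t\,[\Delta+\pi(r|f|)]}{T}.$$

A union bound extends this to all intervals at once.

**Theorem 2.** *Assume (A1)–(A2) with $\beta>1$, and let $\psi$ be bounded and measurable. Put*

$$N(I):=\pi(|\psi|\mathbf 1_I),\qquad\omega(I):=[\Delta+\pi(r|\psi|\mathbf 1_I)]\,(\log n)/T.$$

*Then, uniformly over bounded intervals $I$,*

$$|\pi_n(\psi\mathbf 1_I)-\pi(\psi\mathbf 1_I)|\le O_p(1)\big[\sqrt{N(I)\omega(I)}+\omega(I)\big].$$

To pass to kernels, let $\mathrm{TV}(k)$ be the total variation of a function $k$, and put

$$\|k\|_h:=h\,\mathrm{TV}(k)+\int|k|,\qquad\varepsilon_n:=T^{1/\beta-1}\log n,\qquad e_n:=\sqrt{\frac{\log n}{nh}}+\sqrt{\varepsilon_n}+\frac{\varepsilon_n}h.$$

Under (B2), the function $k_x:=K_h(\cdot-x)$ has a finite norm $\|k_x\|_h$ that does not depend on $x$ or $h$.

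**Theorem 3.** *Assume (A1)–(A2) with $\beta>1$ and $\pi$ bounded, and let $\varepsilon_n=O(h)$. The following bounds hold uniformly over all $k$ with $\|k\|_h<\infty$.*

*(a) $\pi_n(|k|)\le O_p(1)\,\|k\|_h$.*

*(b) If $\psi$ is bounded and $\psi\pi$ is Lipschitz, then $|\pi_n(\psi k)-\pi(\psi k)|\le O_p(e_n)\,\|k\|_h$.*

*(c) Let $Y_j$ be $\mathfrak F_{(j+1)\Delta}$-measurable, with $E_j|Y_j|^q\le C_q$ for every $q\ge1$, where the constants $C_q$ do not depend on $j$ or $n$. Then*

$$\Big|\frac1n\sum_{j=1}^{n-1}k(X_{j\Delta})(Y_j-E_jY_j)\Big|\le O_p\Big(\sqrt{\frac{\log n}{nh}}\Big)\|k\|_h.$$

## 5 Uniform Convergence Rates of Nadaraya–Watson Type Estimators

**Assumption 1.** Conditions (A1)–(A3) and (B1)–(B2) hold, $\pi$ is bounded, and $\mu'$ has polynomial growth.

Let $c_n\to\infty$, and define

$$\delta_n:=\inf_{|x|\le c_n}(B\pi)(x),\qquad b_h(x):=\int K(z)(B\pi)(x+hz)\,dz-(B\pi)(x).$$

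The next two theorems carry the same numbers as their counterparts in [K].

**Theorem 4 (Drift Function Estimation).** *Let Assumption 1 hold and $(B\mu\pi)''$ be bounded. Suppose that $\Delta^{-1}=O(T^\kappa)$ and $(\log T)/(T^\theta h)\to0$ for some $\kappa>0$ and $\theta\in(0,1)$, and that $\beta>\max\{5,\,2/(1-\theta)\}$. Let $a_n$ be any sequence with*

$$a_n\ge h^2+\sqrt\Delta+\sqrt{(\log T)/(Th)}.$$

*(i) We have $\sup_{x\in\mathbb R}|\hat\Psi_\mu(x)-(B\mu\pi)(x)|=O_p(a_n)$.*

*(ii) Suppose also that $(B\pi)''$ is bounded and $a_n/\delta_n\to0$. Then*

$$\sup_{|x|\le c_n}\Big|\hat\mu(x)-\mu(x)+\frac{\mu(x)b_h(x)}{\hat\Pi(x)}\Big|=O_p(a_n/\delta_n).\tag{5}$$

*Moreover, $\sup_{|x|\le c_n}|\hat\mu(x)-\mu(x)|=O_p(a_n/\delta_n)$ if and only if*

$$\sup_{|x|\le c_n}\frac{|\mu(x)b_h(x)|}{(B\pi)(x)}=O(a_n/\delta_n).\tag{6}$$

*Condition (6) holds whenever $\langle x\rangle^{p+1}(B\pi)''(x)$ is bounded and $\int|z|^{p+3}|K(z)|\,dz<\infty$.*

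**Theorem 5 (Diffusion Function Estimation).** *Let Assumption 1 hold. Suppose that $\pi'$ and $\pi''$ are bounded, $\sigma'$ and $\sigma''$ have polynomial growth, $|B'|+|B''|\lesssim B$, and $K$ vanishes outside $[-c_K,c_K]$. Suppose that $\Delta^{-1}=O(n^\varkappa)$ and $h^{-1}=O(n^\vartheta)$, where $\varkappa\in(0,1/2)$ and $\vartheta\in(0,1-\varkappa)$, and that*

$$\beta>\max\{1/(1-\vartheta-\varkappa),\ 2/(1-2\varkappa)\}.$$

*Let $a_n$ be any sequence with $a_n\ge h^2+\Delta+\sqrt{(\log n)/(nh)}$.*

*(i) We have $\sup_{x\in\mathbb R}|\hat\Psi_{\sigma^2}(x)-\hat\Pi(x)\sigma^2(x)|=O_p(a_n)$.*

*(ii) If $a_n/\delta_n\to0$, then $\sup_{|x|\le c_n}|\hat\sigma^2(x)-\sigma^2(x)|=O_p(a_n/\delta_n)$.*

**Comparison with the Original Statements:** The rates in [K] have $\sqrt{\Delta\log(1/\Delta)}$ and $\Delta\log(1/\Delta)$ in place of $\sqrt\Delta$ and $\Delta$, so they are admissible choices of $a_n$.

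For the drift, [K] requires $\beta\ge\max\{5(1+\theta),\,2+3\theta+2\kappa\}/(1-\theta)$, which implies our condition. Its hypothesis $\mu\in\mathcal D(B,\pi)$ includes the boundedness of $(B\mu\pi)''$. Thus Theorem 4(i) contains [K, (29)].

For the diffusion function, [K] has $2+3\vartheta-2\varkappa>1$ in place of the numerator $1$ in our first bound on $\beta$. It also requires a Lipschitz kernel, a third derivative of $\sigma$, and $nh^5=O(\log n)$. Thus Theorem 5 contains all of [K, Theorem 5].

**The Drift Ratio:** In [K, (30)], the rate $a_n/\delta_n$ for $\hat\mu$ is asserted without (6), and without a bound on $(B\pi)''$. The difficulty is that $b_h$ is multiplied by the undamped function $\mu$.

**Proposition 1.** *There is an example satisfying all hypotheses of [K, Theorem 4], with $(B\pi)''$ bounded and $a_n/\delta_n\to0$ for the rate $a_n$ of [K], in which $|\hat\mu(c_n)-\mu(c_n)|\,\delta_n/a_n\to\infty$ in probability.*

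## 6 Concluding Remark

Damping enters the proof only to absorb polynomial factors. Mixing enters only through Lemma 2 and the variance of the single average $\pi_n(\chi)$. The argument depends on stationarity and on the state space being one-dimensional. We have not treated the supplementary results of [K] on very slow mixing or on half-lines.

## 7 Appendix

### 7.1 Proofs of Lemmas 1–2

**Proof of Lemma 1.** Let $\tilde X$ be $X$ stopped at $\tau_j:=\inf\{s\ge j\Delta:|X_s|^p>1/\Delta\}$, with $\tau_j=\infty$ if $p=0$. Put

$$Z_j:=\int_{j\Delta}^{(j+1)\Delta}\mu(\tilde X_s)\,ds+S_j,\qquad S_j:=\int_{j\Delta}^{(j+1)\Delta}\sigma(\tilde X_s)\,dW_s.$$

By (A3), $\Delta\max_{s\le T}|X_s|^p\to0$. Hence, with probability tending to one, no stopping occurs up to time $T$ and every $Z_j$ is the actual increment.

For $V(x):=\langle x\rangle^q$, (A3) gives $\mu V'+\sigma^2V''/2\le C_qV/\Delta$ on $\{|x|^p\le1/\Delta\}$. So $e^{-C_q(s-j\Delta)/\Delta}V(\tilde X_s)$ is a nonnegative local supermartingale, and

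$$E_j\langle\tilde X_s\rangle^q=O^*(1)\qquad\text{for }j\Delta\le s\le(j+1)\Delta.$$

The BDG inequality now shows that $E_j|Z_j|^q$, $E_j|S_j|^q$ and $E_j|\tilde X_s-X_{j\Delta}|^q$ are $O^*(\Delta^{q/2})$. By the mean value theorem and Hölder's inequality,

$$Z_j=\Delta\mu(X_{j\Delta})+S_j+R_j,\qquad E_jR_j^2=O^*(\Delta^3).$$

Since $E_jS_j=0$, this gives the expansion of $E_jZ_j$. It also gives $E_jZ_j^2=E_jS_j^2+O^*(\Delta^2)$. Under the additional hypothesis, Itô's formula gives $E_j\sigma^2(\tilde X_s)=\sigma^2(X_{j\Delta})+O^*(\Delta)$, and Itô's isometry completes the proof. ∎

**Proof of Lemma 2.** By symmetry, let $y>0$, and put $\rho:=r(y)-1$. Define $u$ to be $0$ on $(-\infty,0]$, $(r-1)/\rho$ on $[0,y]$, and $1$ on $[y,\infty)$. Then $\mathcal E(u)=1/(2\rho)$. Mixing and (3) give

$$F(0)m(y)-As^{-\beta}\le\Pr[X_0\ge y,\ X_s\le0]\le s/\rho.$$

Choosing $s$ with $As^{-\beta}=F(0)m(y)/2$ proves the first bound. The second follows by integration, because $m(X_0)$ is uniform on $(0,1/2)$. ∎

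### 7.2 Proofs of the General Convergence Results: Theorems 1–3

**Proof of Theorem 1.** *Step 1.* Suppose that a bounded function $g$ satisfies

$$\pi\big((e^g-1)u^2\big)\le\Delta\,\mathcal E(u)\qquad\text{for all }u\in\mathcal D.\tag{7}$$

The operator $Q:=P_{\Delta/2}\,e^g\,P_{\Delta/2}$ is self-adjoint and nonnegative. For $u=P_{\Delta/2}v$, (7) and (4) give $\pi(v\,Qv)=\pi(e^gu^2)\le\pi(v^2)$, so $\|Q\|\le1$. By the Markov property, $E\,e^{n\pi_n(g)}=\pi(Q^n1)\le1$. Hence

$$\Pr[\pi_n(g)>t/n]\le e^{-t}.\tag{8}$$

*Step 2.* Given $u\in\mathcal D$, choose $z\in[0,1]$ with $u(z)^2=\pi(\chi u^2)$, which is possible by continuity. The Cauchy–Schwarz inequality gives

$$(u(y)-u(z))^2\le2\,\mathcal E(u)\Big|\int_z^y\frac1{\sigma^2\pi}\Big|\lesssim r(y)\,\mathcal E(u).$$

For $0<\epsilon\le1$ we have $|a^2-b^2|\le\epsilon b^2+2(a-b)^2/\epsilon$. So, for a constant $C_0$,

$$|u(y)^2-\pi(\chi u^2)|\le\epsilon\,\pi(\chi u^2)+C_0\,\epsilon^{-1}r(y)\,\mathcal E(u).\tag{9}$$

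*Step 3.* Put $N:=\pi(|f|)$ and $M:=\pi(r|f|)$. We may assume $0<M<\infty$. Let $\bar\chi:=\sup\chi\ge1$ and $c:=\min\{1/(50\bar\chi),\,1/(2C_0)\}$, and take

$$g:=\lambda\big(f-[\pi(f)+4\epsilon N]\chi\big),\qquad\lambda:=\frac{c\,\epsilon\,\Delta}{\Delta+M}.$$

Then $|g|\le1$ and $g^2\le2\lambda^2(|f|+25\bar\chi N\chi)\le\lambda\epsilon(|f|+N\chi)$. Therefore

$$e^g-1\le g+g^2\le\lambda\big(f+\epsilon|f|-[\pi(f)+3\epsilon N]\chi\big).$$

On the other hand, (9) gives

$$\pi\big((f+\epsilon|f|)u^2\big)\le[\pi(f)+3\epsilon N]\,\pi(\chi u^2)+2C_0\,\epsilon^{-1}M\,\mathcal E(u).$$

Since $2C_0\lambda M/\epsilon\le\Delta$, condition (7) holds. By (8), with probability at least $1-e^{-t}$,

$$\pi_n(f)-\pi(f)\pi_n(\chi)\le4\bar\chi\,\epsilon N+\omega/(c\epsilon).$$

Take $\epsilon=\min\{1,\sqrt{\omega/N}\}$, and repeat the argument for $-f$. ∎

**Proof of Theorem 2.** We may assume $|\psi|\le1$. Divide $\mathbb R$ into $n^5$ consecutive *cells*, each of $\pi$-measure $n^{-5}$. Call a union of consecutive cells a *grid interval*; there are at most $n^{10}$ of them. We first show that

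$$\max_{\text{cells }J}\ n\,\pi_n(J)=O_p(\log n).\tag{10}$$

With probability at least $1-2/n$, every observation has $m(X_{j\Delta})\ge n^{-2}$. On a cell $J$ that meets $\{m\ge n^{-2}\}$, Lemma 2 gives $r\lesssim n^4$, so $\pi(r\mathbf 1_J)\lesssim1/n\le\Delta$. Applying Theorem 1 to these cells, with $f=\mathbf 1_J$ and $t=11\log n$, proves (10).

Next apply Theorem 1, with the same $t$, to $f=\psi\mathbf 1_I$ for all bounded grid intervals $I$. The total failure probability is at most $2/n$. Because $\beta>1$,

$$\operatorname{Var}\pi_n(\chi)\lesssim\frac1n\Big(1+\sum_{j\ge1}\min\{1,(j\Delta)^{-\beta}\}\Big)\lesssim\frac1T.$$

Replacing $\pi_n(\chi)$ by $1$ thus costs $O_p(T^{-1/2})N(I)$. Since $r\ge1$, we have $T^{-1/2}N(I)\le\sqrt{N(I)\omega(I)}$. This proves the theorem for grid intervals.

Any bounded interval $I$ is the union of a possibly empty grid interval and a subset of two cells. By (10), that subset contributes $O_p((\log n)/n)$, and $(\log n)/n\le\omega(I)$. As $N$ and $\omega$ increase with $I$, the result follows. ∎

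**Proof of Theorem 3.** For every finite signed measure $\nu$,

$$\Big|\int k\,d\nu\Big|\le\frac{\|k\|_h}h\,\sup_{|I|\le h}|\nu(I)|.\tag{11}$$

To see this, fix $J=[ih,(i+1)h)$ and choose $y_0\in J$ with $|k(y_0)|\le h^{-1}\int_J|k|$. On $J$, write $k=k(y_0)+k_1-k_2$, where $k_1,k_2$ are nondecreasing, vanish at $y_0$, and have oscillations summing to the variation of $k$ on $J$. Their level sets are subintervals of $J$. Integrating over levels bounds $|\int_Jk\,d\nu|$ by the supremum in (11) times $|k(y_0)|$ plus that variation. Summing over $i$ gives (11).

It therefore suffices to consider intervals of length at most $h$. Let $G$ be the compact interval $\{m\ge1/T\}$. By Markov's inequality, $\pi_n(G^c)+\pi(G^c)=O_p(1/T)=O_p(\varepsilon_n)$. So in (a) and (b) we may assume $I\subset G$. Then $N(I)\lesssim h$, and $\omega(I)\lesssim\varepsilon_n$ by Lemma 2.

*(a)* Theorem 2 with $\psi=1$ gives

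$$\sup_{|I|\le h}\pi_n(I)=O_p(h+\varepsilon_n)=O_p(h).\tag{12}$$

Now apply (11) to $|k|$.

*(b)* Put $H:=\psi\pi$. Since $H$ is Lipschitz and $\pi\gtrsim|H|$, we have $\pi\gtrsim|H(y)|$ on an interval of length proportional to $|H(y)|$ on each side of $y$. Hence $H(y)^2\lesssim m(y)$. Also, $N(I)\lesssim h(|H(y)|+h)$ for each $y\in I$. By Lemma 2,

$$N(I)\int_I|H|\,r\ \lesssim\ h\int_Im\,r+h^2\,\pi(r\mathbf 1_G)\ \lesssim\ h^2T^{1/\beta}.$$

Thus $N(I)\omega(I)\lesssim h(\log n)/n+h^2\varepsilon_n$. Theorem 2 bounds $|\pi_n(\psi\mathbf 1_I)-\pi(\psi\mathbf 1_I)|$ by $O_p(he_n)$, and (11) gives (b).

*(c)* The condition $\varepsilon_n=O(h)$ implies $nh\gtrsim n^{1/\beta}$. Put

$$b:=n^{1/(4\beta)},\qquad Y_j':=Y_j\mathbf 1_{\{|Y_j|\le b\}},\qquad D_j:=Y_j'-E_jY_j'.$$

By the moment bounds, $\Pr[Y_j\ne Y_j']$ and $E_j|Y_j-Y_j'|$ are $O(n^{-2})$. We may therefore replace $Y_j-E_jY_j$ by $D_j$. These variables satisfy $|D_j|\le2b$ and $E_jD_j^2\le C_2$, and $b\log n=o(\sqrt{nh})$.

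By (12), the event $\Omega_L:=\{\sup_{|I|\le h}\pi_n(I)\le Lh\}$ has probability close to one when $L$ is large. For a grid interval $I$ of length at most $h$, Freedman's inequality with $v=C_2Lnh$ gives, for large $n$,

$$\Pr\Big[\Omega_L,\ \Big|\sum_{j<n}\mathbf 1_I(X_{j\Delta})D_j\Big|\ge\sqrt{33\,C_2L\,nh\log n}\Big]\le2n^{-11}.$$

Take a union bound over grid intervals. For a general $I$, the two end cells add only $O_p(b\log n)$, by (10). Finally, apply (11) with $\nu=n^{-1}\sum_{j<n}D_j\,\delta_{X_{j\Delta}}$, where $\delta_y$ is the unit mass at $y$. ∎

### 7.3 Proofs of Theorems 4–5 and Proposition 1

We work on the event of Lemma 1. For every $q$ we have $\delta_n\le(B\pi)(c_n)\lesssim\langle c_n\rangle^{-q}$, so

$$\langle c_n\rangle^q\lesssim\delta_n^{-\epsilon}\qquad\text{for all }q,\epsilon>0.\tag{13}$$

**Proof of Theorem 4.** Here $\log n\lesssim\log T$ and $a_n\ge h^2+(Th)^{-1/2}\ge T^{-2/5}$. The condition $\beta>5$ gives $\sqrt{\varepsilon_n}\lesssim T^{-2/5-\eta}$ for some $\eta\in(0,1)$. The bandwidth condition gives

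$$\varepsilon_n/h\lesssim T^{1/\beta-(1-\theta)/2}\sqrt{(\log T)/(Th)},$$

where the exponent of $T$ is negative. Hence $\varepsilon_n=o(h)$ and, after decreasing $\eta$ if necessary,

$$e_n\lesssim(\sqrt\Delta+T^{-\eta})\,a_n.\tag{14}$$

*(i)* Put $Y_j:=B(X_{j\Delta})Z_j/\sqrt\Delta$. By Lemma 1, $Y_j$ has bounded conditional moments and $E_jY_j=\sqrt\Delta\,(B\mu)(X_{j\Delta})+O(\Delta)$. Parts (a) and (c) of Theorem 3 give

$$\hat\Psi_\mu(x)=\frac1{n\sqrt\Delta}\sum_{j<n}k_x(X_{j\Delta})Y_j=\pi_n(B\mu k_x)+O_p\Big(\sqrt\Delta+\sqrt{\frac{\log n}{Th}}+\frac1{nh}\Big),$$

where the last term accounts for the index $j=n$.

The function $B\mu\pi$ is bounded with bounded second derivative, hence Lipschitz. Part (b), with $\psi=B\mu$, replaces $\pi_n$ by $\pi$ at a cost of $O_p(e_n)$. Taylor's formula and (B2) give $\pi(B\mu k_x)=(B\mu\pi)(x)+O(h^2)$. This proves (i).

*(ii)* Part (b) with $\psi=B$ gives $\hat\Pi=B\pi+b_h+O_p(e_n)$, and Taylor's formula gives $b_h=O(h^2)$. So $\hat\Pi/(B\pi)\to1$ in probability, uniformly on $[-c_n,c_n]$. On this interval, (13) gives

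$$|\mu|\lesssim\delta_n^{-\eta}\lesssim a_n^{-\eta}\le\min\{\Delta^{-1/2},T^\eta\},$$

so $|\mu|e_n\lesssim a_n$ by (14). Together with (i), this yields $\hat\Psi_\mu-\mu\hat\Pi=-\mu b_h+O_p(a_n)$. Dividing by $\hat\Pi$ proves (5), and the equivalence with (6) follows.

Under the final hypotheses of the theorem, Taylor's formula and the inequality $\langle x\rangle\le2\langle x+w\rangle\langle w\rangle$ give

$$|\mu(x)b_h(x)|\lesssim h^2\int z^2\langle z\rangle^{p+1}|K(z)|\,dz\lesssim h^2,$$

which implies (6). ∎

**Proof of Theorem 5.** Since $n^{1-\varkappa}\lesssim T\le n$, we have $\varepsilon_n\lesssim n^{1/\beta+\varkappa-1}\log n$. The two conditions on $\beta$ give $\varepsilon_n=o(h)$ and $\varepsilon_n=o(n^{-1/2})$. As $h\sqrt{\varepsilon_n}\le h^2+\varepsilon_n$, it follows that $he_n\lesssim a_n$. Let $U_x:=[x-c_Kh,\,x+c_Kh]$.

*(i)* Put $Y_j:=B(X_{j\Delta})Z_j^2/\Delta$. By Lemma 1, $Y_j$ has bounded conditional moments and $E_jY_j=(B\sigma^2)(X_{j\Delta})+O(\Delta)$. As before, parts (a) and (c) of Theorem 3 give

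$$\hat\Psi_{\sigma^2}(x)-\hat\Pi(x)\sigma^2(x)=\pi_n(k_xv_x)+O_p(a_n),\qquad v_x(y):=B(y)[\sigma^2(y)-\sigma^2(x)].$$

The function $v_x$ vanishes at $x$, and $v_x$, $v_x'$, $v_x''$ are bounded on $U_x$, uniformly in $x$. Hence $\|k_xv_x\|_h=O(h)$, and Taylor's formula gives $\pi(k_xv_x)=O(h^2)$. Part (b) with $\psi=1$ now gives $\pi_n(k_xv_x)=O_p(he_n+h^2)=O_p(a_n)$.

*(ii)* It suffices to show that $\hat\Pi/(B\pi)\to1$ in probability, uniformly on $[-c_n,c_n]$.

Since $\pi>0$ and $\pi''$ is bounded, Taylor's formula gives $(\pi')^2\le2\pi\sup|\pi''|$, so $\sqrt\pi$ is Lipschitz. For $|x|\le c_n$ we have $\pi(x)\gtrsim\delta_n$, and $h^2/\delta_n\to0$. Therefore $\pi(y)/\pi(x)\to1$ uniformly over $y\in U_x$. The same holds for $B(y)/B(x)$, because $|B'|\lesssim B$. With $c':=c_n+c_Kh$, we obtain

$$\pi(k_xB)=(1+o(1))(B\pi)(x),\qquad\pi\gtrsim\delta_n\ \text{ on }[-c',c'].$$

We show below that

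$$\max_{|y|\le c'}r(y)=o(T/\log n).\tag{15}$$

Granting this, apply Theorem 2 with $\psi=1$ to intervals $I\subset U_x$. We have $N(I)\lesssim h\pi(x)$. Also $\omega(I)=o(h\pi(x))$, by (15) and because $(\log n)/(nh)=o(\delta_n)$. Thus $\pi_n(I)-\pi(I)=o_p(h\pi(x))$. Since $\|k_xB\|_h\lesssim B(x)$, inequality (11) for the restriction of $\pi_n-\pi$ to $U_x$ gives

$$\hat\Pi(x)-\pi(k_xB)=o_p\big((B\pi)(x)\big),$$

as required.

*Proof of (15).* By symmetry, consider the positive half-line, where $1/\sigma=\sqrt{\pi r'}$. On $[0,y]$ we have $m\ge\min\{m(0),m(y)\}\gtrsim m(y)$. The Cauchy–Schwarz inequality and Lemma 2 give

$$\Big(\int_0^y\frac1\sigma\Big)^2\le\Big(\int_0^yr\pi\Big)\log r(y)\lesssim m(y)^{-2/\beta}.\tag{16}$$

Suppose that $1\le x\le c'$ and $s:=\sigma(x)\le1$. Let $\Lambda:=2+\max_{|z|\le c'+1}|\sigma''(z)|$. For $|t|\le\sqrt s$, positivity and Taylor's formula give

$$\sigma(x-t)\le\sigma(x-t)+\sigma(x+t)\le\Lambda s.$$

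Take $y=x-\sqrt s/2$. Then $\int_0^y1/\sigma\ge1/(2\Lambda\sqrt s)$, while $m(y)\ge\min\{F(0),\pi([y,x])\}\gtrsim\sqrt s\,\delta_n$. So (16) yields $s^{-(1-1/\beta)}\lesssim\Lambda^2\delta_n^{-2/\beta}$.

By (13), it follows that $1/\sigma\lesssim\delta_n^{-2/(\beta-1)-\epsilon}$ on $[0,c']$ for every $\epsilon>0$. This bound is trivial where $x\le1$ or $\sigma(x)>1$. Using (13) once more,

$$r(c')=1+\int_0^{c'}\frac1{\sigma^2\pi}\lesssim\delta_n^{-(\beta+3)/(\beta-1)-3\epsilon}.$$

Now $\delta_n\gtrsim\Delta\gtrsim n^{-\varkappa}$ and $T\gtrsim n^{1-\varkappa}$. Hence (15) holds if $\varkappa(\beta+3)/(\beta-1)<1-\varkappa$, that is, if $2\varkappa<(\beta-1)/(\beta+1)$. This is true because $2\varkappa<(\beta-2)/\beta<(\beta-1)/(\beta+1)$. ∎

**Proof of Proposition 1.** Take

$$\mu(x)=-2x\langle x\rangle^6,\qquad\sigma^2(x)=2\langle x\rangle^8,\qquad B(x)=e^{-\langle x\rangle},\qquad K(z)\propto\frac1{(2+|z|)^3\log^2(2+|z|)},$$

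together with $\Delta=T^{-13}$, $h=T^{-1/6}$ and $c_n=\log(1/h)$.

We first check the hypotheses. The scale density is $\langle x\rangle^2$, so the process is recurrent, with $\pi\propto\langle x\rangle^{-10}$ and $\pi(r)<\infty$. The Cauchy–Schwarz inequality gives

$$\operatorname{Var}_\pi(u)\le\pi\big((u-u(0))^2\big)\le2\,\pi(r)\,\mathcal E(u).$$

So there is a spectral gap, mixing is geometric, and (A2) holds for every $\beta$.

For $V=\langle x\rangle^2$, the function $\mu V'+\sigma^2V''/2=2\langle x\rangle^6(1-x^2)$ is bounded above, and $\pi(V)<\infty$. The supermartingale maximal inequality gives $\Pr[\max_{s\le1}V(X_s)\ge i^2]\lesssim i^{-2}$. By stationarity and the Borel–Cantelli lemma, (A3) holds with $p=6$ and $\xi_T=T$. The remaining hypotheses are immediate, with $\theta=1/2$ and $\kappa=13$. Moreover, $a_n\asymp h^2$ and $\delta_n=(B\pi)(c_n)\asymp hc_n^{-10}$, so $a_n/\delta_n\to0$.

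Put $l:=B\pi$ and write $b_h(c_n)=\int K(z)[l(c_n+hz)-l(c_n)]\,dz$. The region $|z|\le1/h$ contributes $O(h^3)$, since $K$ is even and $l''=O(h)$ within distance one of $c_n$. On the complement, the term $-l(c_n)$ also contributes $O(h^3)$. What remains is at least

$$\int_{-1}^1K_h(y-c_n)\,l(y)\,dy\asymp h^2c_n^{-5}.$$

Since $|\mu(c_n)|\asymp c_n^7$, we obtain $|\mu(c_n)b_h(c_n)|\gtrsim c_n^2\,a_n$. The conclusion follows from (5) and $\hat\Pi(c_n)/\delta_n\to1$ in probability. ∎
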